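# Prior-Free Dynamic Auctions with Buyers Who Run Hedge per Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated sales to a buyer who runs a separate copy of Hedge for each of $m$ equally spaced values. Deng, Schneider and Sivan [2019] extract almost the full welfare under adversarial values, with a number of options that does not depend on $m$. Their buyer, however, scores an option on all past rounds, including those in which her value was different. We determine how far their guarantee extends when each value learns only from its own rounds.

The answer is a staircase. Let $m=\lfloor T^\alpha\rfloor$, where $T$ is the horizon and $\frac{k-1}{k+1}<\alpha<\frac{k}{k+2}$ for an integer $k\ge1$. For values in $[0,1]$ and polynomially many options, the optimal worst-case gap between welfare and revenue tends to exactly $(1-1/k)^k$ per round. It is $0$ below $m=T^{1/3}$, then $1/4$, then $8/27$, and it approaches the static bound $1/e$. More generally, a continuous nondecreasing payment rule can be guaranteed if and only if every $k$ values can be charged according to it by a random posted price. Our mechanisms are non-adaptive and use $O(m)$ options for any fixed accuracy, while the matching lower bounds hold for adaptive sellers. Finally, a deterministic non-adaptive mechanism with $o(m)$ options guarantees no more than static pricing.

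## 1 Introduction

Bidders in repeated auctions often delegate their decisions to no-regret algorithms, and a seller can exploit this. Braverman et al. [2018] showed that almost the whole welfare can be extracted from a *mean-based* buyer with i.i.d. values. Such a buyer rarely picks an option whose cumulative reward is far from the best. Deng et al. [2019] removed the distributional assumption. For adversarial values in $[0,1]$, they lose only $O(\varepsilon T)$ over $T$ rounds with $O(\varepsilon^{-3}\ln(1/\varepsilon))$ options, however many values are possible.

Their theorem depends on how cumulative reward is defined. A buyer with current value $v$ scores each option by what it would have earned had her value been $v$ in *every* past round. The standard contextual learner, which both papers describe, is different. It keeps one copy of an algorithm per value, and each copy sees only its own rounds. We call this a *per-value* buyer. Equivalently, the seller faces $m$ independent learners with fixed values, one of whom arrives in each round.

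For i.i.d. values, the two scores agree up to scaling and sampling error. For adversarial values they need not agree at all: a value that first appears in round $T/2$ is handled by a copy that has learned nothing. The theorem of Deng et al. therefore does not cover per-value buyers. We ask how much of it can be recovered for them.

Our main buyer runs full-information Hedge, with its usual decreasing learning rate, for each of $m=\lfloor T^\alpha\rfloor$ equally spaced values. Table 1 gives the optimal asymptotic guarantees of a seller with polynomially many options.

| Range of $\alpha$ | Loss per round, values in $[0,1]$ | Fraction of welfare, values in $[1/H,1]$ |
|---|---|---|
| $(0,\frac13)$ | $0$ | $1$ |
| $(\frac13,\frac12)$ | $1/4$ | $1/(2-H^{-1})$ |
| $(\frac12,\frac35)$ | $8/27$ | $1/(3-2H^{-1/2})$ |
| $(\frac{k-1}{k+1},\frac{k}{k+2})$, $k\ge2$ | $(1-1/k)^k$ | $1/(k-(k-1)H^{-1/(k-1)})$ |
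| limit $\alpha\to1$ | $1/e$ | $1/(1+\ln H)$ |

Table 1: Optimal prior-free guarantees against per-value Hedge

The first threshold falls at a natural place. A buyer who rounds continuous values to $m$ levels incurs rounding error of order $T/m$ and learning error of order $\sqrt{mT}$. Up to logarithms, these balance at $m=T^{1/3}$.

**Upper bound in the adversarial setting:** Let $\alpha<k/(k+2)$, and let $\phi$ be a continuous nondecreasing payment rule. Suppose that any $k$ values can be charged according to $\phi$ by one random posted price. We construct a non-adaptive mechanism with $O(m)$ options that collects $\sum_t\phi(v_t)-\varepsilon T-o(T)$ from this buyer against any adaptive adversary (Theorem 7).

**Matching lower bound for adaptive sellers:** For $\alpha>(k-1)/(k+1)$, the same condition on $\phi$ is necessary for any seller with polynomially many options (Theorems 9 and 10). The hard values are independent, and their distributions are known to the seller. They differ from an i.i.d. sequence by an arbitrarily small constant in each round. In contrast, for exactly i.i.d. values, almost all welfare can be extracted at every $\alpha<1$ (Theorem 4).

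**Lower bound on option-complexity:** Against any per-value no-regret buyer, deterministic non-adaptive mechanisms with $o(m)$ options have exactly the guarantees of static pricing (Corollary 13). For a fixed grid of $m\ge3$ values in $[0,1]$ and small $\varepsilon$, such mechanisms need $\Theta(m/\varepsilon)$ options to lose only $\varepsilon T$ against per-value Hedge (Theorems 4 and 14).

### 1.1 Related Work

The closest works are Braverman et al. [2018] and Deng et al. [2019]. Making an option attractive and then overcharging for it is the idea of Braverman et al. They also observed that a buyer who does not regret imitating her other values pays at most the Myerson revenue, and they designed an algorithm with this property. Our lower bound shows that the order of arrivals can give the needed part of this property to unmodified Hedge. From Deng et al. we take the use of options indexed by a value and a time interval, and the comparison of a low and a high value used in Theorem 14.

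Cai et al. [2023] extend full extraction to several i.i.d. buyers, using options that are successively dormant, active and retired. Mansour et al. [2022] and Kumar et al. [2024] study learners that resist manipulation. Balseiro et al. [2019] study learners that share observations across contexts. Aggarwal et al. [2024] use strictly truthful randomized auctions to steer mean-based bidders, and a small component of this kind appears in our mechanism.

The static constants $1/e$ and $1/(1+\ln H)$ are known from Bergemann and Schlag [2008] and Eren and Maglaras [2010]. The sums in Definition 3 are familiar from competitive analysis with finitely many prices [Ball and Queyranne, 2009]. Our contribution is to show that these $k$-point problems exactly govern the dynamic problem, with $k$ determined by the number of values. We know of no earlier result that locates any of these thresholds.

## 2 Model and Preliminaries

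One item is for sale in each of $T$ rounds. Fix an interval $J=[\ell,1]$ with $0\le\ell<1$. Let $\mathcal V$ consist of $m\ge2$ equally spaced points of $J$, including both endpoints. An adversary, possibly randomized and adaptive, chooses the buyer's value $v_t\in\mathcal V$ in each round. We write $\mathsf{Val}=\sum_tv_t$ for the welfare and $\mathsf{Rev}$ for the total payment.

### 2.1 Mechanism format

The seller has $K\ge2$ options. In round $t$, option $i$ makes an *offer* $(a_{i,t},p_{i,t})\in[0,1]^2$, consisting of an allocation probability and a payment. Its reward to value $v$ is $r_{i,t}(v)=va_{i,t}-p_{i,t}$. One option is *null* and always offers $(0,0)$. We write $a_t,p_t,r_t(v)$ for the corresponding vectors.

A *non-adaptive* mechanism is a deterministic table of offers, fixed in advance as a function of $T$ and $m$. An *adaptive* seller fixes $K$ in advance but may choose the offers of round $t$ at random, knowing the entire past, including past values. She does not see $v_t$.

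### 2.2 Per-value learner

A *per-value buyer* holds a distribution $\pi_t^v$ over options for each $v\in\mathcal V$. It is determined before round $t$ and changes only after rounds with value $v$. In round $t$ she draws her option from $\pi_t^{v_t}$. Define the visit count and the *score* by

$$n_t(v)=|\{s<t:v_s=v\}|,\qquad \sigma_{i,t}(v)=\sum_{s<t:\,v_s=v}r_{i,s}(v).$$

*Per-value Hedge* observes all offers after each round and uses

$$\pi_t^v(i)\propto\exp\big(\eta_{n_t(v)+1}\,\sigma_{i,t}(v)\big),\qquad \eta_n=\sqrt{2\ln K/n}.$$

Our mechanisms use only the following property.

**Definition 1.** Let $L\ge1$. An option *trails* in round $t$ if its score for $v_t$ is more than $L\sqrt{n_t(v_t)}$ below the best score for $v_t$. A per-value buyer is *$L$-mean-based* if in every round she puts total probability at most $\gamma=o(1)$ on trailing options.

Our lower bounds use only her regret and her movement:

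$$\mathsf{Reg}=\mathbb E\sum_{v}\Big(\max_i\sum_{t:\,v_t=v}\big(r_{i,t}(v)-\pi_t^v\cdot r_t(v)\big)\Big)^{+},\qquad \mathsf{Mov}=\mathbb E\sum_{t,v}\|\pi^v_{t+1}-\pi^v_t\|_1 .$$

She is *no-regret* if $\mathsf{Reg}=o(T)$ uniformly over the sellers and adversaries under consideration. Appendix A proves the following standard estimates.

**Lemma 2.** *Per-value Hedge is $L$-mean-based with $L=2\ln(KT)$ and $\gamma=1/T$. Against every seller and adversary, it has $\mathsf{Reg}\le4\sqrt{mT\ln K}$ and $\mathsf{Mov}=O(\sqrt{mT}\ln K)$.*

### 2.3 Revenue targets

A *target* is a continuous nondecreasing function $\phi$ on $J$ with $0\le\phi(v)\le v$. A class of sellers *attains* $\phi$ if, for every $\varepsilon>0$, it contains a family of sellers indexed by $T$ that satisfies

$$\mathbb E[\mathsf{Rev}]\ge\mathbb E\sum_t\phi(v_t)-\varepsilon T-o(T)\tag{1}$$

uniformly over adversaries. The target $(v-\lambda)^+$ gives additive loss $\lambda$ per round, and the target $\rho v$ gives a fraction $\rho$ of the welfare.

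**Definition 3.** The *$k$-point cost* of a target is

$$C_k(\phi)=\sup\sum_{j=1}^{h}\frac{\phi(w_j)-\phi(w_{j-1})}{w_j},$$

where the supremum is over $h\le k$ and positive $w_1<\dots<w_h$ in $J$. In such sums, $\phi(w_0)$ always stands for $0$. Let $C_\infty(\phi)=\sup_kC_k(\phi)$.

If price $w_j$ is posted with probability equal to the $j$-th summand, then value $w_j$ pays $\phi(w_j)$ in expectation. The condition $C_k(\phi)\le1$ says that this is feasible for any $k$ values.

## 3 Option-based Mechanisms

### 3.1 Warm-up: Extracting full welfare when values are few

Split the rounds into $B$ consecutive blocks of length at most $\lceil T/B\rceil$, and create one option per block. Option $c$ offers $(0,0)$ before block $c$ and $(1,0)$ during it. Afterwards it is *expired* and offers $(1,1)$.

Fix a value $v$ that occurs $N$ times in total and $N_c$ times in block $c$. Let $M_c\ge0$ be its best score at the start of block $c$, and let $M_{B+1}$ be its best final score. Then $M_1=0$ and

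$$M_{c+1}=\max\{vN_c,\;M_c-(1-v)N_c\}=M_c+vN_c-\min\{N_c,M_c\}.$$

Hence $\sum_c\min\{N_c,M_c\}=vN-M_{B+1}\ge vN-\max_cN_c$.

Consider an occurrence of $v$ in round $t$ of block $c$ that is preceded by $s$ others in that block. Every unexpired option has score at most $vs$. If $s<M_c-L\sqrt{n_t(v)}$, some expired option has score $M_c-(1-v)s$, so all unexpired options trail. The buyer then pays $1$ with probability at least $1-\gamma$. Block $c$ contains at least $\min\{N_c,M_c\}-L\sqrt N$ such rounds.

Sum over blocks and values. By Cauchy–Schwarz, $\sum_v\sqrt{N(v)}\le\sqrt{mT}$, so

$$\mathbb E[\mathsf{Val}-\mathsf{Rev}]\le\mathbb E\sum_v\max_cN_c(v)+BL\sqrt{mT}+\gamma T .$$

The first term is at most $m\lceil T/B\rceil$. Suppose instead that values are i.i.d. and $v$ has probability $q_v$. Bounding the largest deviation by the Euclidean norm of all deviations gives $\mathbb E\max_cN_c(v)\le q_v\lceil T/B\rceil+\sqrt{q_vT}$. We have proved the following.

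**Theorem 4.** *Against an $L$-mean-based buyer and any adversary, this mechanism with $B+1$ options satisfies*

$$\mathbb E[\mathsf{Val}-\mathsf{Rev}]\le m\lceil T/B\rceil+BL\sqrt{mT}+\gamma T.$$

*For i.i.d. values, the term $m\lceil T/B\rceil$ can be replaced by $\lceil T/B\rceil+\sqrt{mT}$.*

For Hedge and $m=\lfloor T^\alpha\rfloor$, taking $B=\lceil m/\varepsilon\rceil$ gives loss $\varepsilon T+o(T)$ when $\alpha<1/3$. For i.i.d. values, $B=\lceil1/\varepsilon\rceil$ does so for every $\alpha<1$.

### 3.2 Attaining every target with $C_k(\phi)\le1$

Fix $k\ge1$, a target with $C_k(\phi)\le1$, and $\varepsilon\in(0,1)$. The adversary may spread a value over the whole horizon or concentrate it in a short interval. We therefore use options on $k$ time scales. Finer scales draw on more generous menus, but they carry a small fee that only a concentrated value finds worth paying.

**Constants.** Set $\kappa=\varepsilon/5$ and $\beta=\kappa^2/(8k)$. Choose $0<\theta\le\beta/2$ so that $|u-v|\le\theta$ implies $|\phi(u)-\phi(v)|\le\kappa$. Set

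$$f=\frac{\kappa\theta^2}{8k},\qquad \zeta=\frac{\kappa\theta^2}{16}.$$

Let $G\subset J\setminus\{0\}$ be a finite set of *labels* such that every point of $J$ is within $\zeta$ of a label. None of these choices depends on $m$ or $T$.

**Menus.** A chain of labels $u_1\le\dots\le u_h$ defines the offer

$$\Big(\sum_{i=1}^h\frac{\phi(u_i)-\phi(u_{i-1})}{u_i},\;\phi(u_h)\Big),$$

and the empty chain defines $(0,0)$. The reward of this offer to value $v$ is

$$\sum_{i=1}^h\big(\phi(u_i)-\phi(u_{i-1})\big)\Big(\frac v{u_i}-1\Big).\tag{2}$$

Let $\mathcal M_d$ be the set of offers of chains of length at most $d$, and let $U_d(v)$ be the best reward to $v$ in $\mathcal M_d$. Since $C_k(\phi)\le1$, every $(a,p)\in\mathcal M_k$ has $0\le p\le a\le1$. In particular, $0=U_0\le U_1\le\dots\le U_k\le1$.

**Lemma 5.** *For each $u\in G$ and $0\le d<k$, there are offers $\mathsf{wait}_d(u)\in\mathcal M_d$ and $\mathsf{sell}_{d+1}(u)\in\mathcal M_{d+1}$ such that $\mathsf{sell}_{d+1}(u)$ has payment $\phi(u)$, and both give every value $v$ reward at least $U_d(v)-|v-u|$.*

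*Proof.* Take a best chain of length at most $d$ for value $u$. By (2), deleting its entries above $u$ keeps it optimal. Let $\mathsf{wait}_d(u)$ be the offer of the resulting chain, and obtain $\mathsf{sell}_{d+1}(u)$ by appending $u$. The appended term in (2) vanishes at $v=u$, so both offers give $u$ reward $U_d(u)$. The claim follows because the difference between the rewards of any two offers is $1$-Lipschitz in the value. $\square$

**Blocks.** For an integer $b\ge1$, the *depth-$d$ blocks* are the sets

$$\{t:(x-1)T/b^d<t\le xT/b^d\},\qquad x=1,\dots,b^d.$$

They form a $b$-ary tree. If $b^d\le T$, each depth-$d$ block is nonempty and has at most $2T/b^d$ rounds. In this subsection, $b$ is the least integer with $b^k\ge16m/(\kappa\theta)^2$. We assume that

$$L\,m^{1/k}\sqrt{m/T}\,\log T\to0,\tag{3}$$

which implies $b^k\le T$ for large $T$.

**Options.** Besides the null option, there is an option $(u,I)$ for each label $u$ and each block $I$ of depth $j\in\{1,\dots,k\}$. This makes $O(m)$ options. Table 2 describes the three sessions of an option.

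| Session | Round $t$ | Stage $g$ | Base offer $(a,p)$ |
|---|---|---|---|
| waiting | before $I$ | depth of the deepest block containing $t$ and $I$ | $\mathsf{wait}_g(u)$ |
| active | in $I$ | $j$ | $\mathsf{sell}_j(u)$ |
| expired | after $I$ | none | none |

Table 2: The option $(u,I)$ for a block $I$ of depth $j$

An expired option offers $(1,1)$. A waiting or active option offers

$$\Big((1-2\kappa)a+\kappa(1+u),\;\;(1-2\kappa)p+\tfrac\kappa2u^2+\beta(k-g)+fj\Big).$$

This is feasible. The allocation is at most $1$, and the payment is at most the allocation because $k(\beta+f)\le\kappa$. The reward to value $v$ is

$$(1-2\kappa)(va-p)+\kappa\big(v+\tfrac{v^2}2\big)-\tfrac\kappa2(v-u)^2-\beta(k-g)-fj.\tag{4}$$

The last three terms respectively favor a label close to $v$, a block close to the current round, and a coarse time scale.

**Analysis.** Fix a round $t$, and write $v=v_t$ and $n=n_t(v)$. Let $I_d$ be the depth-$d$ block containing $t$. Let $N_d$ be the number of earlier occurrences of $v$ in $I_d$, so that $N_0=n$. Call the round *good* if:

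1. $v\ge\kappa$;
2. $n\ge\kappa T/m$;
3. for every $0\le d<k$, if $N_d\ge fn/4$, then $N_{d+1}>2L\sqrt n/\beta$.

Whether a round is good is determined before the buyer draws her option.

**Lemma 6.** *For large $T$, in a good round every option that does not trail is either expired, or active with a label within $\theta$ of $v$.*

*Proof.* By (3) and condition 2, $fn/2>L\sqrt n$ for large $T$. For $s<t$, let $z(s)$ be the largest $d\le k$ with $s\in I_d$. An option that is waiting or active in round $t$ with stage $d$ had stage $\min\{d,z(s)\}$ in round $s$.

*Distant labels and the null option.* Define

$$R_g=(1-2\kappa)U_g(v)+\kappa\big(v+\tfrac{v^2}2\big)-\beta(k-g),\qquad S=\sum_{s<t:\,v_s=v}R_{z(s)}.$$

The base offer at stage $g$ lies in $\mathcal M_g$, and $R_g$ is nondecreasing in $g$. By (4), a waiting or active option with label $u$ therefore has score at most $S-\frac\kappa2(v-u)^2n$.

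Let $\bar v$ be a label within $\zeta$ of $v$, and consider the option $(\bar v,I_k)$. Its stage in round $s$ is $z(s)$. By Lemma 5, its base offer has reward at least $U_{z(s)}(v)-\zeta$ when $z(s)<k$. When $z(s)=k$, that reward is at least $U_{k-1}(v)-\zeta\ge U_k(v)-1-\zeta$. Also, $N_k\le2T/b^k\le\kappa\theta^2n/8$ by condition 2. Since $\kappa\zeta^2/2\le\zeta$, the score of this option is at least

$$S-(2\zeta+kf)n-N_k\ge S-\tfrac38\kappa\theta^2n.$$

A waiting or active option with $|v-u|>\theta$ is thus behind by at least $\kappa\theta^2n/8\ge fn$, and it trails. Condition 1 gives $S\ge(\kappa^2-k\beta)n=\frac78\kappa^2n$. So $(\bar v,I_k)$ has score at least $\kappa^2n/2\ge fn$, and the null option trails too.

*Waiting options.* Let $(u,I)$ be waiting in round $t$ with stage $d$, and suppose $|v-u|\le\theta$. The depth of $I$ is at least $d+1$.

If $N_d\ge fn/4$, compare it with $(u,I_{d+1})$, whose fee $f(d+1)$ is no larger. In earlier rounds outside $I_{d+1}$, the two options have the same stage and base offer. In earlier rounds inside $I_{d+1}$, the second option has stage $d+1$ instead of $d$, and base offer $\mathsf{sell}_{d+1}(u)$ instead of $\mathsf{wait}_d(u)$. By Lemma 5, it gains at least $\beta-\theta\ge\beta/2$ in each such round. By condition 3, it leads by at least $\beta N_{d+1}/2>L\sqrt n$.

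If $N_d<fn/4$, then $d\ge1$, and we compare with $(u,I_d)$. The two options have the same stage in all earlier rounds. Their base offers differ only inside $I_d$, and there by at most $2$ in reward. The fee of $(u,I_d)$ is smaller by at least $f$ in every round. It therefore leads by at least $fn-2N_d>fn/2$.

In both cases $(u,I)$ trails. $\square$

**Theorem 7.** *Fix $k\ge1$, $\varepsilon\in(0,1)$ and a target with $C_k(\phi)\le1$. Under (3), the mechanism above is non-adaptive, has $O(m)$ options, and satisfies (1) against every $L$-mean-based buyer and every adversary.*

*Proof.* By Lemma 6, in a good round the buyer pays at least $\phi(v_t)-3\kappa$ with probability at least $1-\gamma$. Rounds that violate condition 1 have $\phi(v_t)\le\kappa$. At most $\kappa T+m$ rounds violate condition 2. It remains to count the rounds that satisfy condition 2 but violate condition 3.

Fix a value $v$ with $N$ occurrences in total, a depth $d<k$, and an integer $0\le x\le\log_2T$. Consider the occurrences with $2^x\le n_t(v)<2^{x+1}$ that violate condition 3 at depth $d$. Each lies in a depth-$d$ block containing at least $f2^x/4$ of the first $2^{x+1}$ occurrences of $v$. There are at most $8/f$ such blocks, and each has $b$ children. Within a child, only the first $2L\sqrt N/\beta+1$ occurrences can be violations.

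Summing over $x$, $d$ and $v$, the number of violations is

$$O\Big(bL\log T\sum_v\sqrt{N(v)}\Big)=O\big(m^{1/k}L\sqrt{mT}\log T\big),$$

which is $o(T)$ by (3). This count holds for every value sequence. The expected shortfall is therefore at most $5\kappa T+o(T)$. $\square$

### 3.3 A matching lower bound

Fix $k\ge2$ and positive $w_1<\dots<w_k$ in $J$. Let $q$ be the equal-revenue distribution on these points, defined by $\sum_{i\ge j}q_i=w_1/w_j$. Summation by parts gives, for any numbers $y_1,\dots,y_k$ and $y_0=0$,

$$\sum_{j}q_jy_j=w_1\sum_j\frac{y_j-y_{j-1}}{w_j}.\tag{5}$$

Fix $\delta>0$ smaller than half of every gap $w_{j+1}-w_j$, and let $V_j$ be the set of values within $\delta$ of $w_j$. These sets are disjoint, and $|V_j|\ge\delta m/2$ when $m\ge4/\delta$.

A *$\delta$-instance* is a sequence of independent values with $\Pr[v_t\in V_j]=q_j$ for all $t$ and $j$. Let $\mu_t^j$ be the conditional mean of $\pi_t^{v_t}$, given the past and the event $v_t\in V_j$. Let $\mu^0_t$ be the point mass on the null option. The next lemma is the usual static revenue bound.

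**Lemma 8.** *Suppose that on a $\delta$-instance, for some $\Delta\ge0$ and all $1\le j\le k$,*

$$\mathbb E\sum_t(\mu_t^{j-1}-\mu_t^j)\cdot r_t(w_j)\le\Delta .$$

*Then $\mathbb E[\mathsf{Rev}]\le w_1T+k\Delta$.*

*Proof.* Let $X_j=\mathbb E\sum_t\mu_t^j\cdot a_t$ and $P_j=\mathbb E\sum_t\mu_t^j\cdot p_t$. The hypothesis says that $P_j-P_{j-1}\le w_j(X_j-X_{j-1})+\Delta$. Since $v_t$ is independent of the past and of the current offers, $\mathbb E[\mathsf{Rev}]=\sum_jq_jP_j$. By (5), this is at most $w_1X_k+k\Delta$, and $X_k\le T$. $\square$

We make higher values live for shorter periods. During the life of a value in $V_j$, the average behavior of $V_{j-1}$ is then almost constant, so external regret already covers imitating it.

**Theorem 9.** *For $4/\delta\le m\le T$, there is a $\delta$-instance on which every adaptive seller and every per-value buyer satisfy*

$$\mathbb E[\mathsf{Rev}]\le(w_1+k\delta)T+O\Big(\mathsf{Reg}+\frac{T\cdot\mathsf{Mov}}{m^{k/(k-1)}}\Big).$$

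*The implied constant depends only on $w_1,\dots,w_k$ and $\delta$.*

*Proof.* Use the tree of blocks with $b=\lfloor(\delta m/2)^{1/(k-1)}\rfloor$. For each $j$, assign to the $b^{j-1}$ blocks of depth $j-1$ disjoint *pools* of $b^{k-j}$ values from $V_j$. This is possible because $b^{k-1}\le|V_j|$. In round $t$, draw $j$ from $q$, and draw $v_t$ uniformly from the pool of the current depth-$(j-1)$ block. Then $\mu_t^j$ is the average of $\pi_t^v$ over that pool.

Fix $j$. Let $\xi_t=\mu_s^{j-1}$, where $s$ is the first round of the depth-$(j-1)$ block containing $t$. Each $v\in V_j$ occurs in at most one such block, so $\xi_t$ is the same mixture of options at all its occurrences. The definition of regret gives

$$\mathbb E\sum_{t:\,v_t\in V_j}(\xi_t-\pi_t^{v_t})\cdot r_t(v_t)\le\mathsf{Reg}.$$

Replacing $r_t(v_t)$ by $r_t(w_j)$ changes each summand by at most $\delta$. Moreover, $\xi_t$ is determined before round $t$. Conditioning on the past and the current offers, we obtain

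$$\mathbb E\sum_t(\xi_t-\mu_t^j)\cdot r_t(w_j)\le\delta T+\mathsf{Reg}/q_j.\tag{6}$$

For $j=1$ we have $\xi_t=\mu_t^0$. For $j\ge2$, the pool that defines $\mu_t^{j-1}$ is fixed throughout each depth-$(j-1)$ block $I$, and it has size $b^{k-j+1}$. So for $t\in I$,

$$\|\mu_t^{j-1}-\xi_t\|_1\le b^{-(k-j+1)}\sum_{s\in I}\sum_v\|\pi^v_{s+1}-\pi^v_s\|_1 .$$

Since $|I|\le2T/b^{j-1}$, summing over rounds and blocks gives

$$\mathbb E\sum_t\|\mu_t^{j-1}-\xi_t\|_1\le2T\,\mathsf{Mov}/b^k.\tag{7}$$

Rewards lie in $[-1,1]$. By (6) and (7), Lemma 8 applies with $\Delta=\delta T+\mathsf{Reg}/\min_jq_j+2T\,\mathsf{Mov}/b^k$. Finally, $b\ge\frac12(\delta m/2)^{1/(k-1)}$. $\square$

### 3.4 The staircase

**Theorem 10.** *Let $k\ge1$ and $m=\lfloor T^\alpha\rfloor$, where $\frac{k-1}{k+1}<\alpha<\frac k{k+2}$. Against per-value Hedge, the following are equivalent for a target $\phi$:*

1. *$C_k(\phi)\le1$.*
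2. *Non-adaptive mechanisms with $O(m)$ options attain $\phi$.*
3. *Adaptive sellers with $T^{O(1)}$ options attain $\phi$.*

*Proof.* By Lemma 2, $L=O(\log T)$. The inequality $\alpha<k/(k+2)$ is the same as $\alpha/k+(\alpha-1)/2<0$, so (3) holds. Theorem 7 shows that statement 1 implies statement 2, and statement 2 clearly implies statement 3.

Now suppose $C_k(\phi)>1$. Take $w_1<\dots<w_h$, with $h\le k$, whose sum in Definition 3 equals $1+c$ for some $c>0$. Since $\phi(v)\le v$, we have $h\ge2$. By (5) and continuity, for small enough $\delta$ every $\delta$-instance on these points satisfies

$$\mathbb E\sum_t\phi(v_t)\ge w_1(1+c/2)T .$$

Choose $\delta$ so that also $h\delta\le w_1c/4$.

Lemma 2 gives $\mathsf{Reg}=o(T)$ and $\mathsf{Mov}=O(T^{(1+\alpha)/2}\log T)$. Since $\alpha>(h-1)/(h+1)$, we have $(1+\alpha)/2<\alpha h/(h-1)$, and hence $\mathsf{Mov}=o(m^{h/(h-1)})$. Theorem 9 bounds the expected revenue by $w_1(1+c/4)T+o(T)$. So statement 3 fails. $\square$

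**Corollary 11.** *In the setting of Theorem 10, the following asymptotic guarantees are optimal for both classes of sellers, up to an arbitrarily small constant.*

- *For $J=[0,1]$, the worst-case loss $\mathbb E[\mathsf{Val}-\mathsf{Rev}]/T$ is $\lambda_k=(1-1/k)^k$.*
- *For $J=[1/H,1]$ with fixed $H>1$, the guaranteed fraction of welfare is $\rho_1=1$ if $k=1$, and $\rho_k=1/(k-(k-1)H^{-1/(k-1)})$ if $k\ge2$.*

*Proof.* The case $k=1$ follows from Theorem 4, together with the bound $\mathbb E[\mathsf{Rev}]\le\mathbb E[\mathsf{Val}]+\mathsf{Reg}$ given by the null option. Let $k\ge2$.

For $\phi(v)=(v-\lambda)^+$, points at most $\lambda$ contribute nothing to the cost. The remaining sum has the form $\sum_j(1-w_{j-1}/w_j)$ with $w_0=\lambda$, and the product of the ratios is at least $\lambda$. Pad with ratios equal to $1$ and apply the AM–GM inequality. This gives $C_k(\phi)\le k(1-\lambda^{1/k})$, which equals $1$ at $\lambda=\lambda_k$.

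Conversely, take $w_j=(1-1/k)^{k-j}$. By (5),

$$\sum_jq_jw_j-w_1=w_1\frac{k-1}{k}=\lambda_k.\tag{8}$$

As in the proof of Theorem 10, Theorem 9 gives loss at least $(\lambda_k-(k+1)\delta-o(1))T$ for every small $\delta$.

For $\phi(v)=\rho v$ on $[1/H,1]$, the first summand of the cost is $\rho$. The same AM–GM argument gives $C_k(\phi)=\rho\big(1+(k-1)(1-H^{-1/(k-1)})\big)$, attained by a geometric sequence from $1/H$ to $1$. Theorem 10 completes the proof. $\square$

Part of the lower bound needs no assumption on the learning rate. Every per-value buyer has $\mathsf{Mov}\le2T$. So for $J=[0,1]$, $k\ge2$ and $1-1/k<\alpha<1$, Theorem 9 and (8) give worst-case loss at least $(\lambda_k-o(1))T$ against *every* per-value no-regret buyer. In particular, the loss is at least $(1/4-o(1))T$ once $\alpha>1/2$.

## 4 Mechanisms with Few Options

Our mechanisms use a number of options that is linear in $m$. For non-adaptive mechanisms, this is necessary for any improvement on the static guarantees.

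### 4.1 Fewer options than values

We keep the notation of Section 3.3. When values outnumber options, the adversary can make the buyer behave myopically.

**Theorem 12.** *Let $m\ge4/\delta$. For every non-adaptive mechanism with $K\le\delta m/2$ options, there is a $\delta$-instance on which every per-value buyer satisfies*

$$\mathbb E[\mathsf{Rev}]\le(w_1+k\delta)T+k\,\mathsf{Reg}/\min_jq_j.$$

*Proof.* For each $j$, choose distinct values $v(j,1),\dots,v(j,K)$ in $V_j$. Let $i_j(t)$ be an option that maximizes $r_{i,t}(w_j)$. In round $t$, draw $j$ from $q$ and set $v_t=v(j,i_j(t))$.

Apply the regret bound of value $v(j,i)$ with the fixed option $i$, and sum over $i$. As in (6),

$$\mathbb E\sum_t\Big(\max_ir_{i,t}(w_j)-\mu_t^j\cdot r_t(w_j)\Big)\le\delta T+\mathsf{Reg}/q_j.$$

The maximum is at least $\mu_t^{j-1}\cdot r_t(w_j)$, so Lemma 8 applies. $\square$

**Corollary 13.** *Let $m\to\infty$, and let the buyer be per-value and no-regret. Non-adaptive mechanisms with $o(m)$ options attain a target $\phi$ if and only if $C_\infty(\phi)\le1$. In that case a constant-size menu, repeated in every round, suffices. The optimal loss per round on $[0,1]$ is $1/e$, and the optimal fraction of welfare on $[1/H,1]$ is $1/(1+\ln H)$.*

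The proof is in Appendix B.

Theorem 12 also applies when $m$ and $K$ are fixed and $T\to\infty$, which is the regime of Deng et al. [2019]. By (8), for each $\varepsilon>0$ there is a constant $C$ such that, on $[0,1]$, having $m\ge CK$ forces loss at least $(1/e-\varepsilon)T-o(T)$. Thus no non-adaptive mechanism whose option-complexity is independent of $m$ can extend their guarantee to per-value no-regret buyers.

### 4.2 The option-complexity of full extraction

**Theorem 14.** *Let $J=[0,1]$, and fix $m\ge3$, $K$ and $0<\varepsilon\le1/12$. Suppose that non-adaptive mechanisms with $K$ options lose at most $\varepsilon T+o(T)$ in expectation, on every value sequence, against some per-value no-regret buyer. Then $K\ge m/(32\varepsilon)$.*

*Proof.* The grid contains a value $w\in[1/3,1/2]$ and at least $m/4$ values in $[3/4,1]$. Let $g_t=\max_ir_{i,t}(3/4)\ge0$, and let $i(t)$ attain this maximum.

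On the constant sequence $w$, let $X$ and $P$ be the expected total allocation and payment. The revenue guarantee gives $P\ge T/4-o(T)$. Regret against the null option gives $wX\ge P-o(T)$. Therefore

$$\sum_tg_t\ge\tfrac34X-P\ge P/2-o(T)\ge T/8-o(T).$$

Select the $h=\min\{K,\lceil m/4\rceil\}$ options $i$ with the largest totals $\sum_{t:i(t)=i}g_t$. Give each its own value in $[3/4,1]$. Form a sequence that uses the value of $i(t)$ whenever $i(t)$ is selected, and uses $0$ otherwise.

Compare each of these values with its own option, and the value $0$ with the null option. The buyer's expected utility is then at least $(h/K)T/8-o(T)$. Her utility never exceeds $\mathsf{Val}-\mathsf{Rev}$, so $h/K\le8\varepsilon<1$. Hence $h\ge m/4$, and the bound follows. $\square$

Together with Theorem 4, this shows that the option-complexity against per-value Hedge is $\Theta(m/\varepsilon)$ in this regime.

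## 5 Conclusion

Against per-value Hedge with $T^\alpha$ equally spaced values, a prior-free seller with polynomially many options can extract almost all welfare when $\alpha<1/3$, and cannot when $\alpha>1/3$. Between consecutive thresholds, her guarantees are exactly those of static pricing against the worst set of $k$ values.

Several questions remain. We have not analyzed the thresholds $\alpha=k/(k+2)$ themselves. The bounds of Section 4 let the adversary read the table of offers, and hidden randomness might reduce the number of options needed. Our mechanisms also do not make overbidding dominated, and it would be interesting to find the analogous staircase for critical mechanisms.

# Appendix

## A Proof of Lemma 2

**Mean-based property.** No option trails when $n=n_t(v_t)=0$. For $n\ge1$ we have $\eta_{n+1}\ge\sqrt{\ln K/n}$. Trailing options therefore have total probability at most $K\exp(-L\sqrt{\ln K})$. Since $2\sqrt{\ln K}\ge1$, this is at most $1/T$ for $L=2\ln(KT)$.

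**Regret.** We use Theorem 2.3 of Cesa-Bianchi and Lugosi [2006]. It states that exponential weights on $K$ experts, with rate $\sqrt{8\ln K/s}$ at step $s$, has regret at most $\sqrt{2N\ln K}+\sqrt{(\ln K)/8}$ on every sequence of $N\ge1$ loss vectors in $[0,1]^K$. Each copy of Hedge is this algorithm applied to the losses $(1-r)/2$. A value with $N$ occurrences thus has regret at most $4\sqrt{N\ln K}$ in rewards. Now use $\sum_v\sqrt{N(v)}\le\sqrt{mT}$.

**Movement.** Write $\pi(\eta,\sigma)\propto\exp(\eta\sigma)$. The $n$-th update of a copy changes $(\eta_n,\sigma)$ to $(\eta_{n+1},\sigma+r)$. We make the two changes in turn.

Along the path $\sigma+xr$, $0\le x\le1$, the derivative of $\pi_i$ is $\eta_n\pi_i(r_i-\pi\cdot r)$. This step moves $\pi$ by at most $2\eta_n$ in $\ell_1$ norm.

The derivative of $\pi_i$ with respect to $\eta$ is $\pi_i(\sigma_i-\pi\cdot\sigma)$. These derivatives sum to zero, so their $\ell_1$ norm is at most $2(\max_i\sigma_i-\pi\cdot\sigma)$. This is at most $2\ln K/\eta$, because $\pi$ maximizes $\pi\cdot\sigma+\mathrm{entropy}(\pi)/\eta$. The second step therefore moves $\pi$ by at most $2\ln K\cdot\ln(\eta_n/\eta_{n+1})$.

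Over $N$ updates, the total movement is at most $4\sqrt{2N\ln K}+\ln K\cdot\ln(N+1)=O(\sqrt N\ln K)$. Summing over values proves the bound. $\square$

## B Proof of Corollary 13

Suppose $C_\infty(\phi)>1$. Choose $w_1<\dots<w_h$, $c$ and $\delta$ as in the proof of Theorem 10. Eventually $K\le\delta m/2$, and Theorem 12 then gives a shortfall of at least $w_1cT/4-o(T)$.

Suppose $C_\infty(\phi)\le1$, and fix $\kappa\in(0,1)$. Choose positive $u_1<\dots<u_h$ in $J$, including $\ell$ if $\ell>0$. Consider the offers defined in Section 3.2 by the prefixes of this chain, including the empty prefix. They are feasible because $C_\infty(\phi)\le1$. By (2), a best offer for value $v$ is the offer $o(v)$ of the prefix of entries at most $v$. If the chain is fine enough, its payment satisfies $p(o(v))\ge\phi(v)-\kappa$ for all $v\in J$.

Offer this menu in every round, with all payments multiplied by $1-\kappa$. This is a standard discounting device, usually attributed to Nisan (see Balcan et al. [2005]). After the discount, the reward of $o(v)$ to $v$ exceeds that of any offer $o$ by at least $\kappa\,(p(o(v))-p(o))$, where $p$ denotes the original payment. If $o_t$ is the offer chosen in round $t$, it follows that

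$$\mathbb E\sum_t\big(p(o(v_t))-p(o_t)\big)\le\mathsf{Reg}/\kappa .$$

Hence $\mathbb E[\mathsf{Rev}]\ge\mathbb E\sum_t\phi(v_t)-2\kappa T-\mathsf{Reg}/\kappa$, and $\phi$ is attained.

Finally, let $k\to\infty$ in the cost calculations of Corollary 11. On $[0,1]$ we get $C_\infty((v-\lambda)^+)\le\ln(1/\lambda)$, so loss $1/e$ is attained. It is optimal by Theorem 12 and (8), since $\lambda_k\to1/e$. On $[1/H,1]$ we get $C_\infty(\rho v)=\rho(1+\ln H)$, which gives the stated fraction. $\square$
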